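# Good Incentives Can Require Exponential Collateral in Sequential Decision Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision market can give experts good incentives for one decision by sometimes acting against their advice. We study $H$ decisions that are made in turn and judged by one final success or failure, and we prove two limits. First, take any anonymous market in which, whatever the truth about a project, honest experts do not expect to lose and false claims do not pay. On a simple class of projects where each mistake cuts the chance of success by a constant factor, it can guarantee a unit reward for a correct warning only by exposing traders to losses exponential in $H$. This holds for every budget and trading protocol, because later decisions can be used to cover up an earlier lie. Second, suppose flaws are independent with a known prior and each trader has one account, but warnings are public and costly to give. If uninformed traders cannot profit, then below a similar threshold no expert trades at all. We match both thresholds, up to polynomial factors, on the constant-factor projects with identical steps that we use as examples. Finally, given a known prior, sealed messages and one account per trader, we construct a market for any finite sequential decision problem that has a nearly optimal equilibrium. Its payments are polynomial in the number of experts and do not otherwise depend on the horizon.

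## 1 Introduction

A decision market asks experts to predict the result of each available action and uses their predictions to choose one [11]. Chen, Kash, Ruberry and Shnayder [5] showed how to make such a market truthful: give every action some chance of being taken, and scale the scores by the inverse of that chance. Their market makes a single decision. The best-known proposed use of decision markets is to govern an organization [12], and an organization makes many decisions before it learns how well it has done.

Suppose a manager must hire one developer for each of $H$ consecutive stages of a project. Each bad hire halves the probability that the product ships, and shipping is all she observes. A trader warns her against candidate A for the first stage. To reward true warnings without attracting false ones, she occasionally hires A anyway and makes the trader bet against the project. If $H=1$, this works.

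If $H>1$, a trader whose warning was false has another move. Seeing that A was hired, he opens new accounts and steers the manager to a bad hire at a later stage. The probability of shipping is now one half, just as his warning predicted. His later claims look true as well, since the damage they do is blamed on A. The manager could expose him by ignoring all later advice. But she would then ignore real experts too, and the project would almost surely fail whether or not he had lied.

We show that no payment rule avoids this dilemma. The quantity we bound is *liability*, the most that an account can lose, which is the collateral a trader must post. Our results are as follows.

- **Anonymous markets (Theorem 2).** Suppose each expert knows one fact about one step, and that later facts may depend on earlier actions. Require, in every scenario, that honest experts do not expect to lose and that a trader making only false claims does not expect to gain. On a simple class of projects, a market with liability $L$ can then guarantee at most $2HL\gamma/(1-\gamma)$ for a correct warning. Here $\gamma$ is the probability of success when $H-2$ steps are guessed. With 100 hires and two candidates for each, a one-dollar reward needs more than eight billion dollars of collateral.
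- **Public markets (Theorem 3).** Suppose flaws are independent with a known prior, warnings are public, and giving one costs $c$. Require only that a single uninformed account cannot profit. If the chance of success without experts is below about $c/(c+L)$, no expert ever gives a warning.
- **A construction (Theorem 4).** With a known prior, sealed messages and one account per trader, every finite sequential decision problem with $n$ experts has a market with an $\varepsilon$-optimal equilibrium and liability $4cn^2/\varepsilon^2$. The market tests experts by secretly ignoring them.

The two lower bounds have the same message. In these settings a market can pay for bad news only in proportion to the chance that the decision maker would have succeeded without advice.

Section 1.1 reviews earlier work and Section 2 recalls the market for one decision. Section 3 gives our model, and Section 4 proves the lower bounds. Section 5 gives matching constructions and the sealed market. Section 6 concludes with open questions.

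### 1.1 Related work

Othman and Sandholm [18] identified the conflict between scoring predictions and acting on them, and Chen and Kash [4] characterized truthful rules for one expert. Chen et al. [5,6] proved that strictly proper decision markets need full support. They also named large upfront costs as an obstacle to implementation. Wang and Pfeiffer [20] gave an implementation with securities and studied how losses are divided between the traders and the market maker. Oesterheld and Conitzer [17] avoid randomization by selling shares in the outcome, and Hudson [13] avoids it through competition among experts with the same beliefs. All of this work concerns a single decision.

For sequential decisions, Baum [1] and Chang et al. [3] auction control of each step. Chang et al. show that bidding the optimal action values is an equilibrium when each bidder represents one action and knows its value. We instead study experts who must be paid to report that an action is *worse* than believed.

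It is known that a market can reward sabotage [19], that one market can distort another [8], and that an uninformed short seller can profit by changing a firm's investment [10]. In our setting the means of sabotage are supplied by the market itself, and we bound what any payment rule can do about it. False-name manipulation was studied by Yokoo et al. [22]. Our proof of Theorem 2 is a simulation argument of the kind used in distributed computing [9]. Our main example has the multiplicative form of Kremer's production function [14].

Importance weights are known to grow exponentially with the horizon in off-policy evaluation [15]. That does not explain our bounds: Theorem 1 achieves polynomial liability on the projects of Theorem 2 once identities are checked. Theorem 4 adapts the familiar idea of paying marginal contributions [2,7,21], and its analysis uses a potential function [16].

## 2 Decision Markets: Background and Notation

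Let $\mathcal A=\{1,\dots,K\}$, with $K\ge2$, be a set of actions. In the market of [5], a prediction $P$ gives a distribution $P_a$ over outcomes for each action $a$. Traders revise an opening prediction in turn, and the action is drawn from a distribution $d$ that depends on the last prediction. If action $a$ and outcome $o$ occur, a trader who moved the prediction from $P$ to $P'$ receives

$$\frac{s_o(P'_a)-s_o(P_a)}{d_a},$$

where $s$ is a strictly proper scoring rule. When $d$ has full support, the factor $1/d_a$ cancels in expectation.

This market has two properties that hold however $d$ is affected by the trades. A trader who corrects the prediction does not expect to lose. A trader who moves a correct prediction does not expect to gain, however many accounts he uses. These two consequences of properness are all that we will ask of a sequential market.

## 3 Sequential Decision Market Model

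**Projects.** A project has steps $h=1,\dots,H$, and at each step an action $a_h\in\mathcal A$ is taken publicly. Each action is *sound* or *flawed* at that step. A *scenario* $\theta$ specifies the set $\theta_h(a_1,\dots,a_{h-1})$ of flawed actions for every step and every sequence of earlier actions. It is *solvable* if there is always a sound action.

Taking a flawed action is a *mistake*. After step $H$ an outcome $Y\in\{0,1\}$ is observed, with

$$\Pr[Y=1]=g(m),$$

where $m$ is the number of mistakes and $g$ is nonincreasing. A *series project* has $g(m)=\beta^m$ for some $0\le\beta<1$, with $0^0=1$.

**Experts.** The decision maker starts with an *assessment* $F_h\subseteq\mathcal A$ of the actions flawed at each step, which plays the role of the opening prediction. We call a pair $(h,a)$ a *seat*. If the assessment is wrong about action $a$ at step $h$, an expert who knows this one fact arrives in that seat at step $h$. Otherwise the seat is *vacant*.

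A *claim* in a seat says that the assessment there is wrong. It is a *warning* if $a\notin F_h$ and an *endorsement* if $a\in F_h$. All traders are risk neutral and care only about their own payments and costs.

**Markets.** A *market* is any randomized procedure of the following form. During step $h$, one account may be opened in each seat of that step. The market exchanges messages with the open accounts and then chooses $a_h$. It may publish or hide messages as it likes.

A market comes with an *honest strategy* for each seat. This strategy may randomize, may use anything the expert is shown, and may decline to open an account. The market is *direct* if the only message is the claim and the honest strategy is to make it.

A *run* $z$ records the accounts, messages, actions and random coins that precede the outcome. Seat $j$ is paid $t_j(z,Y)$, which is zero if no account was opened there. We assume that payments are bounded. The market has *liability* $L$ if $t_j\ge-L$ always. Our lower bounds do not depend on how much an account can win.

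**Impostors.** An *impostor* sees the earlier actions and which seats of the current step are vacant. He may open accounts in vacant seats and send any messages from them. He is the analogue of a trader who knows that the current prediction is correct, and any claim he makes is false. The market is anonymous: it cannot distinguish an expert from an impostor who follows the honest strategy. A *one-step impostor* opens accounts at only one step, a restriction that identity checks could enforce.

## 4 Sequential Decision Market Incentives

### 4.1 Good Incentives

**Definition 1.** *A market has good incentives on a class of scenarios if, in every scenario of the class:*

1. *when the experts are honest and nobody else trades, every seat has nonnegative expected payment;*
2. *when the experts are honest, no impostor has positive expected total payment.*

The definition does not require honesty to be optimal, and a market that pays nothing satisfies it. The question is how much a market with good incentives can pay.

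We apply the definition only to solvable scenarios. In these, later experts reveal which actions to take, but they do not change the best achievable chance of success. So condition 1 does not insure an expert against later news about the project's value.

### 4.2 A Simple Construction When Identities Are Checked

If each person trades at only one step, the method of [5] can be applied one step at a time.

**Theorem 1.** *Consider a series project with any assessment, and let $0<\varepsilon\le(1-\beta)/4$. There is a direct market with liability $4KH/(\varepsilon(1-\beta))$ that, in every solvable scenario, satisfies condition 1 and satisfies condition 2 against one-step impostors. With honest experts, the project succeeds with probability at least $1-\varepsilon$, and every first-step expert expects at least 1.*

*Proof.* At each step, correct the assessment according to the claims. With probability $\varepsilon/H$, take a uniformly random action. Otherwise take the first action now considered sound, or action 1 if there is none. Let $d_{h,a}\ge\varepsilon/(HK)$ be the resulting probability of $a$.

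Let $u_h=\beta^m$, where $m$ counts the actions taken before step $h$ that were considered flawed. A claim in seat $(h,a)$ is paid only if $a_h=a$, and then receives

$$\pm\frac{4}{(1-\beta)\,d_{h,a}}\Big(Y-\frac{1+\beta}{2}\,u_h\Big),$$

with a plus sign for an endorsement and a minus sign for a warning. This gives the stated liability.

Suppose there are no false claims outside step $h$. With probability at least $1-\varepsilon$, no later mistake is made. Given the history and $a_h=a$, the expected value of the bracket is therefore at least $u_h(1-\beta)/4$ if $a$ is sound. It is at most $-u_h(1-\beta)/2$ if $a$ is flawed. Thus a true claim earns at least $u_h$ in expectation, and a false claim earns at most $-u_h$.

Finally, $u_1=1$, and with honest experts a mistake occurs only on a random draw. □

This construction needs identity checks, and its rewards shrink after each mistake. The next two subsections examine these weaknesses in turn.

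### 4.3 Anonymous Markets Need Exponential Collateral

Fix the assessment $F_1=\emptyset$ and $F_h=\{K\}$ for $h\ge2$. Let $\mathcal C$ be the class of scenarios in which at most one action is flawed at step 1 and exactly one action is sound at every later step. Every such scenario is solvable. For $H\ge2$, define

$$\gamma=\mathbb E[g(B)],\qquad B\sim\mathrm{Binomial}\big(H-2,\;1-1/K\big).$$

This is the probability of success when $H-2$ of the later steps are guessed and all other steps are right.

**Theorem 2.** *Suppose $\gamma<1$. Consider any market with liability $L$ that satisfies condition 1 on $\mathcal C$, and in which no impostor expects more than $\delta\ge0$ in any scenario of $\mathcal C$. Then for every action $b$ there is a scenario in $\mathcal C$ where $b$ is flawed at step 1 and the expert who knows this expects at most*

$$\frac{\delta+2HL\gamma}{1-\gamma}.$$

Good incentives correspond to $\delta=0$. For a series project,

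$$\gamma=v^{H-2},\qquad v=\frac{1+(K-1)\beta}{K}<1,$$

so a unit reward needs liability exponential in $H$. When $L$ is much smaller than $1/(H\gamma)$, an impostor can collect almost the whole guaranteed reward.

The conclusion does not depend on the project being fragile. If $K=2$ and the project succeeds exactly when there are at most $(H-2)/4$ mistakes, Hoeffding's inequality gives $\gamma\le e^{-(H-2)/8}$.

*Proof.* We build an impostor whose claims, and whose effect on the outcome, are almost those of a group of honest experts.

*Two scenarios.* Fix $R=(r_2,\dots,r_H)\in\mathcal A^{H-1}$. In scenario $\theta^R$, nothing is flawed at step 1, and only $r_h$ is sound at step $h\ge2$. Write $m_R(z)$ for the number of mistakes that run $z$ makes in $\theta^R$.

At step $h\ge2$ of $\theta^R$, no seat is vacant if $r_h=K$. Otherwise exactly $(h,r_h)$ and $(h,K)$ are vacant. Let

$$J(R)=\{(1,b)\}\cup\bigcup_{h:\,r_h\ne K}\{(h,r_h),(h,K)\}.$$

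These seats are always vacant in $\theta^R$, and $|J(R)|\le2H$.

Define a counter from the actions by $k_1=\mathbf 1[a_1=b]$ and

$$k_h=\begin{cases}k_{h-1}+\mathbf 1[a_h\ne K]-\mathbf 1[a_h\ne r_h]&\text{if }k_{h-1}>0,\\[2pt]0&\text{if }k_{h-1}=0.\end{cases}$$

It moves by at most one at each step, so it is never negative.

In the second scenario $\varphi^R$, only $b$ is flawed at step 1. At step $h\ge2$, the only sound action is $K$ if $k_{h-1}>0$, and $r_h$ otherwise. Both scenarios belong to $\mathcal C$. By the definition of the counter, a run makes $m_R+k_H$ mistakes in $\varphi^R$.

*The cover-up.* In $\theta^R$, consider an impostor who takes seat $(1,b)$ and who takes the vacant seats at step $h\ge2$ whenever $k_{h-1}>0$. In each of these seats he follows the honest strategy. He can compute the counter, because the vacancies at step $h$ reveal $r_h$.

At every step, the seats following the honest strategy are then exactly those that hold experts in $\varphi^R$. So the run has the same distribution as an honest run in $\varphi^R$. Only the probability of success differs: it is $g(m_R)$ instead of $g(m_R+k_H)$.

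Let $\rho(R)$ be the expected payment to seat $(1,b)$ in $\varphi^R$. By condition 1, $\rho(R)$ is at most the expected total payment to the seats $J(R)$ in $\varphi^R$. The expected total payment to the same seats in $\theta^R$ is the impostor's, and it is at most $\delta$. Subtracting gives

$$\rho(R)\le\delta+\mathbb E\Big[\big(g(m_R)-g(m_R+k_H)\big)\sum_{j\in J(R)}\big(t_j(z,0)-t_j(z,1)\big)\Big].$$

Put $T_j(z)=t_j(z,0)+L\ge0$. We have $t_j(z,0)-t_j(z,1)\le T_j(z)$. The difference of success probabilities lies between $0$ and $\mathbf 1[k_H>0]\,g(m_R)$. Hence

$$\rho(R)\le\delta+\mathbb E\Big[\mathbf 1[k_H>0]\,g(m_R)\sum_{j\in J(R)}T_j(z)\Big].\tag{1}$$

*An impostor who never stops.* A second impostor in $\theta^R$ follows the honest strategy in every seat of $J(R)$, whatever the counter says. Now seat $(1,b)$ and all seats of the later steps follow the honest strategy. The resulting distribution $\mu$ over runs therefore does not depend on $R$.

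Run the two impostors with the same coins. Their runs agree until the counter reaches zero, so they agree entirely when $k_H>0$. Thus (1) becomes

$$\rho(R)\le\delta+\mathbb E_\mu\Big[\mathbf 1[k_H>0]\,g(m_R)\sum_{j\in J(R)}T_j(z)\Big].\tag{2}$$

The second impostor also expects at most $\delta$. Given his run, the expected value of $t_j+L$ is at least $(1-g(m_R))\,T_j(z)$. Summing over his seats gives

$$\mathbb E_\mu\Big[\big(1-g(m_R)\big)\sum_{j\in J(R)}T_j(z)\Big]\le\delta+2HL.\tag{3}$$

*Averaging.* Draw $R$ uniformly, and fix a run $z$ and a seat $j$. Whether $j\in J(R)$ depends on at most one coordinate of $R$. At least $H-2$ other coordinates remain, and each independently differs from the action in $z$ with probability $1-1/K$. Since $g$ is nonincreasing,

$$\mathbb E_R\big[\mathbf 1[j\in J(R)]\,g(m_R(z))\big]\le\gamma\,\Pr[j\in J(R)].\tag{4}$$

Let $S=\sum_j\Pr[j\in J(R)]\;\mathbb E_\mu[T_j]$. Drop the indicator in (2), average over $R$, and apply (4). This gives $\mathbb E_R[\rho(R)]\le\delta+\gamma S$. Averaging (3) and applying (4) gives $(1-\gamma)S\le\delta+2HL$. Therefore

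$$\mathbb E_R[\rho(R)]\le\delta+\frac{\gamma(\delta+2HL)}{1-\gamma}=\frac{\delta+2HL\gamma}{1-\gamma},$$

and some $\varphi^R$ satisfies the bound. □

The proof also extends the full-support theorem of [5] from actions to entire plans.

**Corollary 1.** *Consider a series project with $\beta=0$ and a market with good incentives on $\mathcal C$. Suppose the expert in seat $(1,b)$ has positive expected payment in every scenario of $\mathcal C$ where $b$ is flawed at step 1. Take the scenario in which $b$ is flawed at step 1 and only $K$ is sound at every later step. There the market follows each of the $K^{H-1}$ action sequences beginning with $b$ with positive probability.*

*Proof.* Honest runs in this scenario have distribution $\mu$. The integrand in (2) vanishes unless the actions are $(b,r_2,\dots,r_H)$. If this sequence had probability zero, then $\rho(R)\le0$. □

### 4.4 Public Markets Can Unravel

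Theorem 2 uses many accounts and a guarantee in every scenario. We now allow only one account per trader and give the market a prior. A second obstacle appears if experts need to be paid for their trouble.

Let $F_h=\emptyset$ for all $h$. Action $a$ is flawed at step $h$ with known probability $p_{h,a}\le p<1$, independently across seats and regardless of earlier actions. Let $U$ be the highest probability of success available without experts.

In a *public market*, the seats of each step are polled in a fixed order. The expert in the polled seat, if there is one, either posts a warning or stays silent. He may randomize using the *record*, which lists all previous warnings, actions and announcements. If he posts nothing, another trader may post the warning. The market cannot tell these two sources apart. Its actions and payments are arbitrary, and it may keep its coins secret.

Consider play in which only experts post. We say the market *covers cost* $c>0$ if two conditions hold at every poll reached with positive probability:

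- An expert who posts with positive probability expects at least $c$ from posting, given the record and his knowledge.
- An uninformed trader who sees no warning and posts one expects at most zero.

**Theorem 3.** *If a public market with liability $L$ covers cost $c$ and*

$$U<(1-p)\,\frac{c}{c+L},$$

*then with probability one no warning is posted. In particular, the project succeeds with probability at most $U$.*

The proof is in Appendix A. To test a warning, the market must take the action it concerns. Everyone then sees that the project's prospects have worsened, so by backward induction the later experts stay away. Without them the project almost surely fails, whether or not the warning was true. The test therefore cannot support a reward of $c$.

For example, take a series project with $\beta=1/2$, all $p_{h,a}=1/2$, and $K\ge\log_2(H/\varepsilon)$. A decision maker who heard every expert would succeed with probability at least $1-\varepsilon$. Yet if

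$$L<c\big(\tfrac12(4/3)^H-1\big),$$

every public market that covers cost $c$ succeeds with probability only $(3/4)^H$.

## 5 Extensions

We first match the two lower bounds for series projects. We then give two ways to avoid exponential liability: trading only on good news, and hiding the trades.

### 5.1 Matching the Lower Bounds

Both matching constructions test a warning by ignoring all later advice. The lower bounds show that, up to polynomial factors, nothing does better.

**Proposition 1.** *For a series project, any $L>0$ and any $\varepsilon\in(0,1)$, there is a direct market with liability $L$ and good incentives on $\mathcal C$. It succeeds with probability at least $1-\varepsilon$, and a first-step expert expects $L\varepsilon(1-\beta)v^{H-1}/(2K)$.*

*Proof.* With probability $1-\varepsilon$, follow the claims and pay nothing. Otherwise run a test, in which all actions are independent and uniform. In a test, a warning in seat $(1,a)$ receives

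$$L\,\mathbf 1[a_1=a]\Big(\frac{1+\beta}{2}\,v^{H-1}-Y\Big).$$

A claim in a later seat $(h,a)$ receives $\pm LY(\mathbf 1[a_h=a]-1/K)$, with a plus sign for an endorsement and a minus sign for a warning.

In a test, each step after the first multiplies the probability of success by $v$ on average, whatever happened before. So a true first-step warning earns the stated amount, and a false one earns its negative.

Given a test with $m$ mistakes before step $h$, a later claim earns $\pm L\beta^m v^{H-h}(y-v)/K$, where $y=1$ if $a$ is sound and $y=\beta$ otherwise. Since $\beta<v<1$, this is nonnegative for true claims and nonpositive for false ones. None of these values depends on other claims. □

For $H\ge3$, the best guaranteed reward per unit of liability is thus $v^H$, up to factors polynomial in $H$, $K$, $1/\varepsilon$ and $1/(1-\beta)$.

**Proposition 2.** *In the setting of Theorem 3, consider a series project with all $p_{h,a}=p$. For every $\varepsilon\in(0,1)$, some public market with liability $2cKH/(\varepsilon(1-\beta)U)$ covers cost $c$ and succeeds with probability at least $1-\varepsilon-Hp^K$.*

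*Proof.* Let $w=1-p(1-\beta)$, so that $U=w^H$. Experts post as long as the market is open.

After the polls of step $h$, with probability $\varepsilon/H$, run a test: take a uniform action and close the market. Otherwise take an action with no warning, and if there is none, take action 1 and close. After closing, always take action 1 and pay no new warnings.

A warning in seat $(h,a)$ is paid only if step $h$ is a test and $a_h=a$. It then receives

$$\frac{2cKH}{\varepsilon(1-\beta)w^{H-h}}\Big(\frac{1+\beta}{2}\,w^{H-h}-Y\Big).$$

No mistake has been made while the market is open. Hence a true warning earns $c$ in expectation and a false one earns $-c$. The market closes with probability at most $\varepsilon+Hp^K$. □

### 5.2 Markets for Good News

Warnings are essential to Theorem 2. If experts bring only good news, it suffices to sell them shares in the outcome, as in [17].

**Proposition 3.** *Consider a series project with $F_h=\mathcal A$ for all $h$. There is a direct market with liability $2K/(1-\beta)$ and good incentives on all solvable scenarios. With honest experts it always succeeds, and every expert expects 1.*

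*Proof.* At step $h$, choose uniformly among the $n_h$ endorsed actions. Pay the chosen endorsement

$$\frac{2n_h}{1-\beta}\Big(Y-\frac{1+\beta}{2}\Big),$$

and pay the others nothing. With honest experts $Y=1$, so each expects 1. If a false endorsement is chosen, the probability of success is at most $\beta$ whatever else happens, so its expected payment is negative. □

### 5.3 Randomizing Over Experts

Our last construction applies well beyond the projects above.

A *finite sequential decision problem* has a finite set of states with a known prior, and $H$ public actions chosen from finite sets. The outcome $Y\in[0,1]$ is determined by the state and the actions. There are $n$ potential experts. At each step, each privately receives a signal from a finite set, determined by the state and the earlier actions. Signals may be correlated in any way.

A blank signal means that the expert is absent. An expert may open one account, at cost $c>0$, at any step where his signal is not blank. Let $V^*$ be the best expected outcome for a decision maker who sees all signals as they arrive.

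A market is *sealed* if traders observe nothing of it except the actions.

**Theorem 4.** *For every finite sequential decision problem and every $\varepsilon\in(0,1)$, there is a sealed market, depending on the prior, in which no account gains or loses more than $4cn^2/\varepsilon^2$. When each trader is limited to one account, the market has a Nash equilibrium in which:*

1. *the expected outcome is at least $V^*-\varepsilon$;*
2. *an expert who opens an account expects at least $c$, given what he knows at that time;*
3. *an additional trader with no signals cannot expect a positive payment.*

The proof is in Appendix B. The market secretly ignores each account with a small probability. It pays the account an unbiased estimate of the difference that listening makes. Other traders cannot distinguish an ignored expert from an absent one, so ignoring him has the same effect on them as his staying away.

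In the example after Theorem 3, $n=KH$. Sealing the market therefore lowers the liability needed for a nearly optimal result from exponential in $H$ to $4cK^2H^2/\varepsilon^2$.

## 6 Conclusion

For one decision, occasional random actions are enough to test experts' predictions. For a sequence of decisions, the test of an early prediction depends on the advice given later. Anonymous traders can corrupt that advice, and a public test can discourage it. On the projects we studied, either effect forces exponential liability, and a larger budget does not help. Sealed messages and identity checks together give polynomial liability when the prior is known.

Several questions remain. Theorem 2 requires its guarantees in every scenario, and Theorem 3 assumes that uninformed traders stay out, so that a warning reveals a flaw. Neither settles what a sealed, anonymous market can do with a known prior. Theorem 4 provides one good equilibrium and does not exclude bad ones. Finally, our lower bounds use an outcome that does not reveal which step went wrong. It would be useful to know how little intermediate measurement suffices to make an open market affordable.

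## A Proof of Theorem 3

*Proof.* Unless stated otherwise, probabilities refer to play in which only experts post. The *status* of a seat is whether its action is flawed.

Given the market's coins, the likelihood of a record is a product with one factor for each poll. Each factor involves only the status of the polled seat. So, given the record and the coins, the statuses are independent. A seat not yet polled has its prior probability of a flaw, and a seat with a warning is flawed. A silent seat is flawed with probability

$$\frac{p_{h,a}(1-\sigma)}{1-p_{h,a}\sigma},$$

where $\sigma$ is the probability with which its expert would have posted.

Let $x$ be a record of positive probability at the start of step $h$. Let $U(x)$ be the highest probability of success, given $x$, over fixed choices of the remaining actions. Put $\tau=(1-p)c/(c+L)$. We prove by backward induction on $h$ that

$$U(x)<\tau\quad\Longrightarrow\quad\text{with probability one, no warning follows }x.$$

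The theorem is the case $h=1$. The statement is trivial for $h=H+1$.

Assume it holds for $h+1$, and let $U(x)<\tau$. It is enough to show that no warning is posted during step $h$. For then the polls of step $h$ reveal nothing, every next record $x'$ has $U(x')\le U(x)$, and the induction hypothesis applies.

Suppose instead that, at some poll of seat $(h,a)$ reached after $x$, a warning has positive probability. Condition on the record at that poll and compare two experiments. In experiment E, the expert posts the warning. In experiment I, no expert posts, and an uninformed trader posts it. Experiment I is well defined because $p<1$.

The record is the same in both experiments. The joint distribution of the market's coins and all other statuses is also the same. So the rest of the run has the same distribution in both, jointly with those statuses. Only the status of $(h,a)$ can differ: it is surely flawed in E, and may be sound in I.

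On runs with $a_h\ne a$, the outcome therefore has the same distribution in both experiments.

Now consider a run with $a_h=a$, and let $x'$ be its record at the start of step $h+1$. Beliefs about all steps other than $h$ are the same at $x'$ as at $x$. At $x'$, step $h$ is known to be a mistake. Since $g$ is nonincreasing, $U(x')\le U(x)<\tau$. By induction no further warnings are posted, so the remaining polls reveal nothing.

Given the completed run, the statuses at steps other than $h$ thus have the same distribution as they do given $x$. Let $s$ be the probability of success of the actions taken, under that distribution, if step $h$ is not a mistake. These actions were available at $x$, where $a$ was sound with probability at least $1-p$. Hence

$$s\le\bar s:=\frac{U(x)}{1-p}<\frac{c}{c+L}.$$

Let $s_E$ and $s_I$ be the probabilities of success given the run in the two experiments. Then $s_E\le s_I\le s\le\bar s$. In particular,

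$$s_I\ge(1-\bar s)\,s_E\qquad\text{and}\qquad 1-s_I\ge(1-\bar s)(1-s_E).$$

So on every run, each outcome is at least $1-\bar s$ times as likely in I as in E. Let $t$ be the payment for the warning. Since $t+L\ge0$ and the market covers cost $c$,

$$L\;\ge\;\mathbb E_I[t+L]\;\ge\;(1-\bar s)\,\mathbb E_E[t+L]\;\ge\;(1-\bar s)(c+L).$$

This gives $\bar s\ge c/(c+L)$, a contradiction. □

## B Proof of Theorem 4

*Proof.* Set $\eta=\varepsilon/(2n)$ and $M=2cn/\varepsilon$.

*The market.* At each step, an open account may send one message from a finite set large enough to encode an expert's index and his signals so far. Each account is independently *muted* with probability $\eta$, and is *heard* otherwise. Its owner is not told which. We may suppose that these coins are drawn in advance.

A *policy* $\psi$ chooses each action from the earlier actions and the multisets of messages heard so far. For account $i$, let $N_{-i}$ be the number of other heard accounts, and let

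$$W_i=MY-c\min(n,N_{-i}).$$

Pay the account $W_i/(1-\eta)$ if it is heard and $-W_i/\eta$ if it is muted. Since $|W_i|\le M$ and $\eta\le1/2$, payments are at most $M/\eta=4cn^2/\varepsilon^2$ in absolute value.

For a policy $\psi$ and a profile $\pi$ of pure strategies for the $n$ experts, define

$$\Phi(\psi,\pi)=\mathbb E[MY-cN],$$

where $N$ is the number of heard accounts. There are finitely many such profiles, and finitely many policies on histories with at most $n$ accounts. Choose a pair $(\psi,\pi)$ maximizing $\Phi$. The market uses $\psi$, extended arbitrarily to other histories.

*Equilibrium.* Fix expert $i$, any strategy for him, and the strategies $\pi_{-i}$ of the others. Draw the state and the other experts' muting coins. Let $W^1$ be the value of $W_i$ if $i$ follows his strategy and is heard. Let $W^0$ be its value if he never opens an account.

If he is muted, he affects neither the actions nor anything the others observe, so $W_i=W^0$. Let $O$ be the event that he opens an account. It does not depend on his own muting coin, because nothing differs before he opens. Outside $O$ we have $W^1=W^0$. His expected payment is therefore

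$$(1-\eta)\,\frac{\mathbb E[\mathbf 1_OW^1]}{1-\eta}-\eta\,\frac{\mathbb E[\mathbf 1_OW^0]}{\eta}=\mathbb E[W^1-W^0].\tag{5}$$

His expected utility is $u_i=\mathbb E[W^1-W^0-c\mathbf 1_O]$, and

$$\Phi=(1-\eta)\,\mathbb E[W^1-c\mathbf 1_O]+\eta\,\mathbb E[W^0]=(1-\eta)\,u_i+\mathbb E[W^0].$$

The last term does not depend on his strategy. Since $\pi$ maximizes $\Phi$, no deviation raises $u_i$. So $\pi$ is a Nash equilibrium.

*Property 1.* Consider the profile in which each expert opens an account at his first nonblank signal and then reports his index and all his signals. Pair it with a policy that acts optimally on these reports, treating missing experts as absent. With probability at least $1-n\eta$, independently of the state, nobody is muted. This pair therefore has

$$\Phi\ge M(V^*-n\eta)-cn=M(V^*-\varepsilon).$$

The maximizing pair does at least as well, and $\Phi\le M\,\mathbb E[Y]$. So $\mathbb E[Y]\ge V^*-\varepsilon$ in equilibrium.

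*Property 2.* Suppose that, in some situation reached with positive probability, an expert opens an account while expecting less than $c$. Staying out from that point on would raise his utility, contradicting equilibrium.

*Property 3.* Consider an additional trader with no signals. It suffices to consider pure strategies, so his messages are a function of the earlier actions. Adding those messages to the experts' messages and then applying $\psi$ defines another policy $\psi'$ on the experts' messages alone.

The calculation in (5) applies to this trader, with $\mathbb E[W^1]=\Phi(\psi',\pi)$ and $\mathbb E[W^0]=\Phi(\psi,\pi)$. His expected payment is $\Phi(\psi',\pi)-\Phi(\psi,\pi)$, which is at most zero by the choice of $\psi$. □
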